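\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\sB}{\mathsf B}
\newcommand{\cD}{\mathcal D}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sd}{\operatorname{sd}}

\title{How Many Samples Do ReLU Convolutional Networks\\ with Multiple Filters Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The error of estimating a linear convolutional neural network (CNN) is governed by the noise level and the number of parameters, however large the weights are. Du et al.\ (2018), who proved this, asked what happens with ReLU activation and multiple filters. We answer the question for one hidden layer and Gaussian inputs. For $k\ge2$ filters of size $m$, $p$ parameters, noise level $\sigma$ and weights of norm at most $B$, the minimax prediction error from $n$ samples is
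\[
\sigma\sqrt{p/n}\;+\;B\,k\,(m/n)^{3/2}
\]
up to logarithmic factors. This holds when the stride is comparable to the filter size, $m\gtrsim\log k$, $B\ge\sigma\sqrt k$, and $n$ exceeds $p$ by a polylogarithmic factor. Thus no scale-invariant bound exists, but the cost of large weights decays as $n^{-3/2}$, where existing bounds give $n^{-1/2}$. Average pooling reduces this cost by a further factor, which we also determine. The results assume no separation, rank or sign condition, cover noiseless labels, and include fully connected networks as a special case. The main tool is a dimension-free decomposition of a ReLU network into linear functions on thin wedges, with coefficients controlled by the $L^2$ norm of the network.
\end{abstract}

\section{Introduction}

Weight sharing gives a CNN few parameters, and this is the usual explanation of its statistical efficiency. \citet{du} made the explanation precise for networks with one filter and linear activation. In their well-specified regression model, least squares has prediction error $\widetilde O(\sigma\sqrt{p/n})$ when the stride is comparable to the filter size, and this rate is optimal. Unlike norm-based generalization bounds, their bound does not depend on the magnitude of the weights.

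They left two problems open: non-linear activation and multiple filters. The two are linked, since with average pooling several linear filters collapse into one. They also identified the obstacle. Their proof needs the empirical norm to control the population norm over all differences of networks, and for ReLU networks this can fail at every sample size.

\medskip\noindent{\bf Our Contributions:} We determine how large this failure is, and from it the minimax rate. Let $r$ be the number of patches. In this summary we omit logarithmic factors and take the ratio of filter size to stride to be bounded.
\begin{enumerate}
\item For ReLU networks with $k\ge2$ filters and \emph{weighted pooling}, the minimax error is
\[
\sigma\sqrt{k(m+r)/n}+Bk(m/n)^{3/2}.
\]
It is attained by a penalized least-squares estimator that knows neither $B$ nor $\sigma$. The lower bound applies to every estimator, even when the labels are exact real numbers.
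\item For \emph{average pooling}, the first term becomes $\sigma\sqrt{km/n}$. The second is multiplied by $r^{-3/2}$ if the patches are disjoint, and by $r^{-1/2}$ if they overlap. With disjoint patches, each patch therefore counts as a separate sample in the second term. Parameter counting does not detect this benefit of weight sharing.
\item Taking $r=1$ gives the minimax rate of fully connected networks with $k$ ReLU neurons on $\R^d$. Without noise, for $\epsilon\le B/\sqrt k$ up to logarithmic factors, error $\epsilon$ takes
\[
n=\widetilde\Theta\big(d\,(kB/\epsilon)^{2/3}\big)
\]
samples.
\end{enumerate}

\subsection{Comparison with existing work}

Bounds based on weight norms or pseudo-dimension \citep{bft,bhlm} apply to ReLU networks, but the resulting prediction error contains a term proportional to $B/\sqrt n$ or worse. For $r=1$ and $\sigma=0$, the best general bound we know is $\widetilde O(B\sqrt{m/n})$, which follows from the optimistic rates of \citet{sst}. Ours is smaller by the factor $km/n$, and it lowers the sample complexity from $\epsilon^{-2}$ to $\epsilon^{-2/3}$. \citet{gk} prove a restricted isometry property for shallow ReLU networks with biases. Their sample size is at least quadratic in the ratio between the weights and the norm of the function. These general bounds cover many models that ours do not.

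For CNNs, \citet{caogu} obtain the rate $\sqrt{(m+r)/n}$ for one filter, disjoint patches and monotone Lipschitz activations, with constants that depend on the true weights. \citet{zsd} treat multiple filters on disjoint patches under a conditioning assumption. \citet{yang} estimate the span of multiple filters at a rate $n^{-1/2}$.

The lower bounds of \citet{du}, \citet{kb} and \citet{deng} come from label noise. To our knowledge, the term $Bk(m/n)^{3/2}$ has not appeared before as either an upper or a lower bound.

\subsection{Other related work}

\citet{zgj} showed that splitting a neuron into two at angle $h$ changes a network by $\Theta(h^3)$ in squared norm. Our lower bound starts from this example. They also group student neurons around separated teacher neurons and analyze group averages. Our decomposition uses such averages at all scales and without separation.

The random groups we use draw on locality-sensitive hashing \citep{datar}, random partitions of unity \citep{leenaor} and random binning kernels \citep{rr}. Our noiseless lower bound adapts the memorization construction of \citet{baum}.

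The computational complexity of learning ReLU networks without conditioning assumptions is studied by \citet{dkkz}, \citet{chen}, \citet{lzz} and \citet{zheng}, among others. We consider only the number of samples.

\section{Preliminaries}

\subsection{Problem setup}

Let the stride $s$ divide both the filter size $m\ge3$ and the input dimension $d\ge m$. Put $J=m/s$ and $r=(d-m)/s+1$. The patches of $x\in\R^d$ are $x_{(\ell)}=(x_{\ell s+1},\dots,x_{\ell s+m})$ for $0\le\ell<r$. A network with $k$ filters and its norm are
\[
F(x)=\sum_{j=1}^k\sum_{\ell=0}^{r-1}a_{j\ell}\,(w_j^\top x_{(\ell)})_+,
\qquad
\sB(F)=\sum_{j=1}^k\|a_j\|_2\|w_j\|_2 .
\]
Under \emph{weighted pooling} the vectors $a_j\in\R^r$ are arbitrary. Under \emph{average pooling} $a_{j\ell}$ does not depend on $\ell$.

The norm $\sB(F)$ is the weight-decay penalty $\frac12\sum_j(\|a_j\|_2^2+\|w_j\|_2^2)$ after balancing the two layers. We regard it as a function of the parameters. Thus $F-F'$ is a network with $2k$ filters and norm $\sB(F)+\sB(F')$.

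Our rates involve the parameter count $p$ and a pooling factor $\kappa$:
\begin{center}
\begin{tabular}{lcc}
\hline
 & $p$ & $\kappa$\\ \hline
weighted pooling & $k(m+r)$ & $1$\\
average pooling, $s<m$ & $km$ & $r^{-1/2}$\\
average pooling, $s=m$ & $km$ & $r^{-3/2}$\\ \hline
\end{tabular}
\end{center}
For $n\ge3$, set
\[
\rho_n=\kappa\,k\,(m/n)^{3/2},\qquad \lambda=J^2\rho_n,\qquad \Lambda=\log(nd),\qquad \eta=(nd)^{-10}.
\]
The letters $c,C$ denote positive universal constants. We write $a\lesssim b$ for $a\le Cb$, and $a\lessapprox b$ for $a\le\Lambda^Cb$.

\subsection{Least-squares estimation}

Given observations $Y^i=F(x^i)+\xi_i$, $1\le i\le n$, we use
\begin{equation}\label{eq:ls}
\widehat F\in\operatorname*{arg\,min}_{F'}\ \frac1n\sum_{i=1}^n\big(Y^i-F'(x^i)\big)^2+\lambda^2\,\sB(F')^2 .
\end{equation}
The minimum is over networks with $k$ filters and the given type of pooling. It exists by compactness once the filters are normalized, and any measurable choice of minimizer is allowed.

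\subsection{Assumptions and minimax analysis}

\begin{enumerate}
\item[(A1)] The $\xi_i$ are independent, centered, sub-Gaussian with parameter $\sigma^2\ge0$, and independent of the inputs.
\item[(A2)] The $x^i$ are independent with law $\mathcal N(0,I_d)$.
\end{enumerate}
Write $\|G\|^2=\E\,G(x)^2$ and $\|G\|_X^2=\frac1n\sum_iG(x^i)^2$. The minimax risk is
\[
\mathfrak M(n,B)=\inf_{\widetilde F}\ \sup_{\sB(F)\le B}\E\|\widetilde F-F\| ,
\]
where the estimator $\widetilde F$ need not be a network.

\section{Main results}

\subsection{Upper bounds}

\begin{theorem}\label{thm:upper}
There is a universal constant $C$ such that, under (A1) and (A2), if $n\ge\Lambda^CJp$, then for every network $F$ with $k$ filters the estimator \eqref{eq:ls} satisfies
\[
\E\|\widehat F-F\|\lessapprox\sigma\sqrt{p/n}+J^2\rho_n\,\sB(F).
\]
\end{theorem}

The central step replaces the restricted eigenvalue bound of the linear theory by the following inequality.

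\begin{theorem}\label{thm:re}
Under the same assumptions, with probability at least $1-(nd)^{-5}$, every network $G$ with $2k$ filters satisfies
\[
\|G\|\le C\|G\|_X+\Lambda^CJ^2\rho_n\,\sB(G).
\]
\end{theorem}

\noindent{\bf Remarks:}
\begin{enumerate}
\item The filters may be linearly dependent, arbitrarily close, or shifts of one another. The output weights may have either sign.
\item The logarithmic factors depend only on $n$ and $d$, and not on the weights.
\end{enumerate}

\subsection{Lower bounds}

\begin{theorem}\label{thm:lower}
There are universal constants $c,C_0>0$ with the following property. Assume (A2) and independent $\mathcal N(0,\sigma^2)$ noise. Let $k\ge2$, $m\ge C_0\log(2k)$ and $n\ge p$. For average pooling with $s<m$, assume also $k\ge4$ and $d\ge2m$. Then
\begin{align}
\mathfrak M(n,B)&\ge c\,\Lambda^{-3}\rho_nB&&\text{for all }\sigma\ge0\text{ and }B>0,\label{eq:lb1}\\
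\mathfrak M(n,B)&\ge c\,\Lambda^{-3/4}\sigma\sqrt{p/n}&&\text{if }B\ge\sigma\sqrt k.\label{eq:lb2}
\end{align}
\end{theorem}

\noindent{\bf Remarks:}
\begin{enumerate}
\item Up to logarithms, the noise terms in Theorems~\ref{thm:upper} and~\ref{thm:lower} match for every stride, and the norm terms match within a factor $J^2$. For $J=O(1)$ we obtain
\[
\mathfrak M(n,B)=\widetilde\Theta\big(\sigma\sqrt{p/n}+\kappa Bk(m/n)^{3/2}\big).
\]
This is also the regime in which \citet{du} state matching bounds for linear weighted pooling.
\item Letting $B\to\infty$ shows that the unrestricted minimax risk is infinite for every $n$. However, the rate $\sigma\sqrt{p/n}$ survives while $B/\sigma$ grows linearly in $n$. For $r=1$ it holds up to $B/\sigma\approx n/(m\sqrt k)$.
\end{enumerate}

The exponent has a simple explanation. Place $k$ neurons of weight $B/k$ within angle $h$ of a common direction. Their differences can be confined to a slab of probability about $h$, where they produce fluctuations of size $Bh/\sqrt k$. The slab contains $nh$ samples, too few to determine $km$ parameters if $h\ll km/n$. The error at this threshold is $Bh^{3/2}/\sqrt k=Bk(m/n)^{3/2}$. The upper bound says that no arrangement of neurons is substantially harder.

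\section{Proofs of upper bounds}

The proof has three parts. The basic inequality controls the empirical error. A structural lemma then writes a network as a combination of simple atoms. Finally, we compare the empirical and population norms on convex hulls of atoms. Throughout we assume $n\ge\Lambda^CJp$ with $C$ large, and we use $\lambda\ge(nd)^{-3/2}$.

\subsection{The basic inequality}

\begin{lemma}\label{lem:basic}
Let $\epsilon_n=\sigma\sqrt{p\Lambda/n}$. With probability at least $1-3\eta$,
\[
\|\widehat F-F\|_X+\lambda\sB(\widehat F)\lesssim\epsilon_n+\lambda\sB(F).
\]
\end{lemma}

\begin{proof}
With probability $1-2\eta$, all $\|x^i\|_2\le nd$ and all $|\xi_i|\lesssim\sigma\sqrt\Lambda$. Let $G$ have $2k$ unit filters and $\sB(G)\le1$. Round its filters and output vectors to $\eta$-nets. This gives a network $G'$ in a fixed set of log-cardinality $O(p\Lambda)$, with
\[
|G(x^i)-G'(x^i)|\le4k\sqrt r\,\eta\|x^i\|_2\le\lambda/\sqrt n .
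\]
By a union bound, with probability $1-\eta$ every such $G'$ has $\frac1n\sum_i\xi_iG'(x^i)\lesssim\epsilon_n\|G'\|_X$. By homogeneity, every $G$ with $2k$ filters then satisfies
\[
\frac1n\sum_i\xi_iG(x^i)\lesssim\epsilon_n\big(\|G\|_X+\lambda\sB(G)\big).
\]
Apply this to $G=\widehat F-F$ and compare the objective \eqref{eq:ls} at $\widehat F$ and $F$. For $Z=\|G\|_X+\lambda\sB(\widehat F)$ we get $Z^2\lesssim\epsilon_n(Z+\lambda\sB(F))+\lambda^2\sB(F)^2$, which gives the claim.
\end{proof}

\subsection{A kernel inequality}

For a finitely supported signed measure $\mu$ on the unit sphere, define
\[
f_\mu(x)=\int(v^\top x)_+\,d\mu(v),\qquad
\mathcal G_\mu(\zeta)=\iint e^{-\zeta^2\|v-v'\|_2^2/2}\,d\mu(v)\,d\mu(v').
\]
The next lemma shows that $\|f_\mu\|$ controls $\mu$ at every resolution, in every dimension. It is proved in the appendix.

\begin{lemma}\label{lem:kernel}
If $\mu$ is invariant under $v\mapsto-v$, then for every $\zeta\ge0$,
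\[
\int_1^2\mathcal G_\mu(\gamma\zeta)\,d\gamma\lesssim(1+\zeta^3)\|f_\mu\|^2 .
\]
\end{lemma}

\subsection{Decomposition into wedge atoms}

For the analysis, pad each input with independent standard Gaussian coordinates so that it is indexed by $\Z$. Fix a symmetric $\eta$-net $\mathcal W$ of the unit sphere of $\R^m$ with $\log|\mathcal W|\lesssim m\Lambda$. A \emph{window} is a set $\{\ell s+1,\dots,\ell s+m\}$ with $\ell\in\Z$. A \emph{neuron} is an element of $\mathcal W$ placed on a window and extended by zeros. Put $g_v(x)=\mathbf 1\{v^\top x>0\}$.

Let $P=m$ if $s=m$, and $P=3m$ otherwise. Let $T$ denote translation by $P$ coordinates. If $s=m$, the only \emph{frame} is $\{1,\dots,m\}$. Otherwise a frame is any interval of $P$ integers that starts in $\{1,\dots,P\}$.

Given a frame $I$, call $b\in\Z$ \emph{active} if $I+bP$ meets $\{1,\dots,d\}$. Call it \emph{interior} if every window meeting $I+bP$ has $0\le\ell<r$. The remaining active indices are \emph{boundary} indices. Put
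\[
R=\lceil d/P\rceil,\qquad K=4kP/s\le12Jk .
\]
Then $r/(3J)\le R\le r$. There are $R$ or $R+1$ active indices, and at most four of them are boundary indices. Hence the number of interior indices is either zero or at least $R/5$. If $s=m$, then $R=r$ and there are no boundary indices.

\begin{definition}
An \emph{atom of width $h\in(0,2]$} is a function
\[
A(x)=\sum_{b\text{ active}}\beta_b\,\psi(T^{-b}x),\qquad
\psi(x)=\big(g_v(x)-g_{v'}(x)\big)\,u^\top x,\qquad\|\beta\|_2\le1 .
\]
Here $v$ is a neuron, $v'$ is a neuron or zero, and $\|v-v'\|_2\le h$. The vectors $v,v',u$ are supported in one frame, and either $\|u\|_2\le1$ or $u=v/h$. The atom is \emph{flat} if $\beta$ is constant on the interior indices and zero elsewhere. It is \emph{single} if $\beta$ has one nonzero entry. The \emph{cost} of a linear combination of atoms is the sum of the absolute values of its coefficients.
\end{definition}

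\begin{lemma}[Structural lemma]\label{lem:structure}
Let $G$ have $2k$ filters in $\mathcal W$ and $\sB(G)\le1$. Let $0\le L\le4\Lambda$ be an integer and put $h_t=2^{1-t}$. Outside a fixed null set, $G=\sum_{t=0}^{L+1}G_t$, where $G_t$ is a combination of atoms of width $h_t$ and
\begin{equation}\label{eq:cost}
\mathrm{cost}(G_t)\lessapprox\sqrt{K/h_t}\,(\|G\|+\eta)\quad(t\le L),
\qquad
\mathrm{cost}(G_{L+1})\lesssim\sqrt J\,h_{L+1}.
\end{equation}
Under average pooling, all atoms can be taken flat or single, and all flat if $s=m$. Moreover, for $t\ge1$ the single atoms of $G_t$ then have cost $O(Jh_t/\sqrt r)$.
\end{lemma}

The important feature of \eqref{eq:cost} is that, above the last level, the cost is controlled by the norm of the \emph{function}, however much its neurons cancel.

\subsubsection{Grouping the neurons}

A \emph{unit} is a triple $\iota=(j,\pm,\ell)$ with $j\le2k$ and $\ell\in\Z$. Its neuron $v_\iota$ is $\pm w_j$ placed on window $\ell$. Its weight is $\mu_\iota=a_{j\ell}/2$ if $0\le\ell<r$, and zero otherwise. The measure $\mu=\sum_\iota\mu_\iota\delta_{v_\iota}$ is symmetric, and $\sum_\iota|\mu_\iota|\le\sqrt r$. Since $y_+=(y+|y|)/2$,
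\begin{equation}\label{eq:split}
G(x)=\theta^\top x+f_\mu(x),\qquad
\theta=\sum_{j,\ell}\mu_{(j,+,\ell)}v_{(j,+,\ell)},\qquad
\|\theta\|_2^2+\|f_\mu\|^2=\|G\|^2 .
\end{equation}

The \emph{type} of a unit is $\tau=(j,\pm,\ell\bmod P/s)$, so there are $K$ types. \emph{Fold} a neuron into $\R^P$ by reducing its coordinate indices modulo $P$. The folded vector $\bar v_\tau$ depends only on the type. Folding is an isometry on the vectors supported in any given interval of length $P$.

A \emph{soft tree} is a rooted tree with levels $\cD_0,\dots,\cD_L$ below the root, together with weights $\phi_D(\tau)\ge0$ for each node $D$. The root has weight one, and the weight of each internal node is the sum of the weights of its children. Write $\tau\in D$ if $\phi_D(\tau)>0$, and let $|D|$ be the number of such types. Empty nodes are ignored. The tree is \emph{fine} if
\[
\|\bar v_\tau-\bar v_{\tau'}\|_2<2^{-t}\qquad\text{whenever }\tau,\tau'\in D\in\cD_t .
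\]

Let $D\in\cD_t$ be a node of a fine tree. Choose a unit with type in $D$ whose window is the middle third of a frame $I_D$, or the whole frame if $s=m$. Call its neuron $v_D$. The folded vectors in $D$ have positive inner products. Hence each $\tau\in D$ has a unit whose window meets that of $v_D$, and by the choice of $P$ this unit is unique and lies in $I_D$. Call its neuron $v_{D\tau}$, and let $\mu_{D\tau b}$ be the weight of its translate by $bP$.

The units with type in $D$ thus split into \emph{clusters} $\{T^bv_{D\tau}:\tau\in D\}$, $b\in\Z$, with \emph{centers} $T^bv_D$. Each cluster has diameter less than $2^{-t}$, and different clusters have disjoint supports. In particular,
\begin{equation}\label{eq:cluster}
\text{two units with types in $D$ share a cluster if and only if }\|v_\iota-v_{\iota'}\|_2<1 .
\end{equation}
Define the mass and the first moment of a cluster by
\[
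\alpha_{Db}=\sum_{\tau\in D}\phi_D(\tau)\mu_{D\tau b},\qquad
u_{Db}=\sum_{\tau\in D}\phi_D(\tau)\mu_{D\tau b}\,(v_{D\tau}-v_D).
\]

\begin{lemma}\label{lem:tree}
There is a fine soft tree such that, for $0\le t\le L$,
\[
\sum_{D\in\cD_t}|D|\lesssim\Lambda K,\qquad
\mathcal E_t:=\sum_{D\in\cD_t}\sum_b\big(h_t^2\alpha_{Db}^2+\|u_{Db}\|_2^2\big)\lessapprox\frac{\|G\|^2+\eta^2}{h_t}.
\]
\end{lemma}

\begin{proof}
We draw the tree at random, bound $\mathcal E_t$ by a quadratic form in $\mu$, and apply Lemma~\ref{lem:kernel} to the expectation of this form.

\emph{Step 1: the random tree.} Take an integer $q=O(\Lambda)$ so large that
\[
r\big(1+(L+1)K^2\big)(2/3)^q\le\eta^2,
\]
and put $\varepsilon=1/(100q(L+1))$. Let $\phi_1:\R\to[0,1]$ be smooth and $1$-periodic, equal to one on $[\varepsilon,\frac12-\varepsilon]$ and to zero on $[\frac12+\varepsilon,1-\varepsilon]$, with $|\phi_1''|\lesssim\varepsilon^{-2}$. Put $\phi_0=1-\phi_1$.

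Draw independently $\gamma$ uniform on $[1,2]$, vectors $z_{ti}\sim\mathcal N(0,I_P)$, and $U_{ti}$ uniform on $[0,1]$, for $0\le t\le L$ and $1\le i\le q$. The nodes at level $t$ are the binary words $D=(D_{t'i})_{t'\le t,\,i\le q}$, with
\[
\phi_D(\tau)=\prod_{t'\le t}\prod_{i\le q}\phi_{D_{t'i}}\big(\gamma2^{t'}z_{t'i}^\top\bar v_\tau+U_{t'i}\big).
\]
For a given type, each bit has two values of positive weight with probability at most $4\varepsilon$, independently of the other bits. Therefore
\[
\E\sum_{D\in\cD_t}|D|\le K(1+4\varepsilon)^{q(L+1)}\le2K .
\]

Suppose $\|\bar v_\tau-\bar v_{\tau'}\|_2\ge2^{-t}$, and condition on $\gamma$. A Gaussian of variance at least one has density at least $0.99$ modulo one. So the two arguments of a level-$t$ bit have joint density at least $0.99$ on $(\R/\Z)^2$. With probability at least $1.98(\frac12-2\varepsilon)^2\ge\frac13$, the function $\phi_1$ equals one at one argument and zero at the other. The two types then share no node of level $t$. Hence the tree is fine except with probability $(L+1)K^2(2/3)^q$.

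\emph{Step 2: a quadratic form.} Let $f$ be a smooth $1$-periodic function, possibly vector-valued. For a standard Gaussian $z$ and an independent uniform $U$, Fourier expansion gives
\begin{equation}\label{eq:fourier}
\E\big\langle f(az^\top v+U),f(az^\top v'+U)\big\rangle
=\sum_{l\in\Z}\|\hat f(l)\|_2^2\,e^{-(2\pi la)^2\|v-v'\|_2^2/2}.
\end{equation}
Fix a smooth $1$-periodic $\omega$ with $|\omega|\le1$ and $\omega(y)=y$ on $[-\frac14,\frac14]$. Fix $t$ and put $a=\gamma/(Ch_t\sqrt\Lambda)$. Let $\Omega(\|v-v'\|_2)$ denote the kernel \eqref{eq:fourier} for $f=\omega$.

Consider one cluster and write $\nu_\tau=\phi_D(\tau)\mu_{D\tau b}$. Since $\log K\lesssim\Lambda$, for $C$ large the event
\[
\mathcal V=\big\{|az^\top(v_{D\tau}-v_D)|\le\tfrac18\text{ for all }\tau\in D\big\}
\]
has probability at least $0.99$ over $z$. On $\mathcal V$, if $az^\top v_D+U$ is congruent modulo one to $y\in[-\frac18,\frac18]$, then
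\[
\sum_\tau\nu_\tau\,\omega(az^\top v_{D\tau}+U)=y\,\alpha_{Db}+az^\top u_{Db}.
\]
Square this identity and integrate over $y$, so that the cross term vanishes. By Cauchy--Schwarz, $\E[(z^\top u)^2\mathbf 1_{\mathcal V}]\ge(1-\sqrt{0.03})\|u\|_2^2$ for every $u$. Thus
\[
\sum_{\tau,\tau'}\nu_\tau\nu_{\tau'}\,\Omega(\|v_{D\tau}-v_{D\tau'}\|_2)\gtrsim\alpha_{Db}^2+a^2\|u_{Db}\|_2^2 .
\]
Sum over the clusters and use \eqref{eq:cluster}. For a fine tree we obtain $\mathcal E_t\lesssim\Lambda h_t^2S_t$, where
\[
S_t=\sum_{\iota,\iota'}\mu_\iota\mu_{\iota'}\,\mathbf 1\{\delta_{\iota\iota'}<1\}\,\Omega(\delta_{\iota\iota'})\sum_{D\in\cD_t}\phi_D(\iota)\phi_D(\iota'),
\qquad\delta_{\iota\iota'}=\|v_\iota-v_{\iota'}\|_2 .
\]
Here $\phi_D(\iota)$ is the weight of the type of $\iota$. The quantity $S_t$ is defined for every tree, and $|S_t|\le r$.

\emph{Step 3: its expectation.} Given $\gamma$, we have
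\[
\E\sum_{D\in\cD_t}\phi_D(\tau)\phi_D(\tau')=\Phi(\|\bar v_\tau-\bar v_{\tau'}\|_2),
\]
where $\Phi$ is a product of $q(t+1)$ kernels \eqref{eq:fourier} with $f=(\phi_0,\phi_1)$. By Step 1, $0\le\Phi(\delta)\le(2/3)^q$ for $\delta\ge1$. If $\delta_{\iota\iota'}<1$, the two windows meet, so folding preserves the distance. Removing the indicator, and allowing for the event that the tree is not fine, gives
\[
\E[S_t\mathbf 1_{\rm fine}]\le\E_\gamma\sum_{\iota,\iota'}\mu_\iota\mu_{\iota'}\,(\Omega\Phi)(\delta_{\iota\iota'})+\eta^2 .
\]

By \eqref{eq:fourier}, each factor of $\Omega\Phi$ has the form $\int e^{-\gamma^2\zeta^2\delta^2/2}\,d\varpi_i(\zeta)$ for a positive measure $\varpi_i$ on $[0,\infty)$ that does not depend on $\gamma$. Parseval's identity for $f$ and $f''$ shows that $\varpi_i$ has mass at most one and fourth moment $O(h_t^{-4}\varepsilon^{-4})$. The product has the same form, with $\varpi$ the image of the product measure under $\zeta=(\sum_i\zeta_i^2)^{1/2}$. There are $O(\Lambda^2)$ factors, so $\varpi$ has mass at most one and $\int\zeta^4d\varpi\lessapprox h_t^{-4}$. Lemma~\ref{lem:kernel}, H\"older's inequality and \eqref{eq:split} now give
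\[
\E[S_t\mathbf 1_{\rm fine}]\le\int\!\!\int_1^2\mathcal G_\mu(\gamma\zeta)\,d\gamma\,d\varpi(\zeta)+\eta^2
\lessapprox h_t^{-3}\|G\|^2+\eta^2 .
\]
Hence $\E[\mathcal E_t\mathbf 1_{\rm fine}]\lessapprox(\|G\|^2+\eta^2)/h_t$. Apply Markov's inequality with factor $8(L+1)$ to the $2(L+1)$ quantities in the statement. With positive probability the tree is fine and all the bounds hold.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:structure}}

Take the tree of Lemma~\ref{lem:tree}. For $D\in\cD_t$ with $t\ge1$, each cluster of $D$ lies in one cluster of the parent node, by \eqref{eq:cluster}. Let $v_D'$ be the center of the parent cluster that contains $v_D$. Then $\|v_D-v_D'\|_2<h_t\le1$, so $v_D'$ is supported in $I_D$. For $t=0$ put $v_D'=0$.

Let $v$ be the neuron of a unit. Along a branch of the tree that contains its type, let $c_0,\dots,c_L$ be the centers of its clusters, and put $c_{-1}=0$. Then
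\[
(v^\top x)_+=\sum_{t=0}^L(g_{c_t}-g_{c_{t-1}})(x)\,v^\top x+(g_v-g_{c_L})(x)\,v^\top x .
\]
Average over branches using the leaf weights, and sum over units with weights $\mu_\iota$. Writing $y_b=T^{-b}x$, we obtain $f_\mu=\sum_tG_t$ with
\begin{align*}
G_t&=\sum_{D\in\cD_t}\sum_b(g_{v_D}-g_{v_D'})(y_b)\,(\alpha_{Db}v_D+u_{Db})^\top y_b\qquad(t\le L),\\
G_{L+1}&=\sum_{D\in\cD_L}\sum_{\tau\in D}\phi_D(\tau)\sum_b\mu_{D\tau b}\,(g_{v_{D\tau}}-g_{v_D})(y_b)\,v_{D\tau}^\top y_b .
\end{align*}

Fix $D\in\cD_t$. The terms containing $\alpha_{Db}$ form one atom with coefficient $h_t(\sum_b\alpha_{Db}^2)^{1/2}$. The matrix with columns $u_{Db}$ has rank at most $|D|$. Its singular value decomposition expresses the remaining terms through atoms, at cost at most $(|D|\sum_b\|u_{Db}\|_2^2)^{1/2}$. By Cauchy--Schwarz,
\[
\mathrm{cost}(G_t)\le\Big(2\mathcal E_t\sum_{D\in\cD_t}|D|\Big)^{1/2},
\]
which is the first bound in \eqref{eq:cost}. Let $\mu_\tau$ be the sequence of weights of the units of type $\tau$. The last level has cost
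\[
h_{L+1}\sum_\tau\|\mu_\tau\|_2\le h_{L+1}\sqrt{P/s}\,\sum_j\|a_j\|_2\le\sqrt{3J}\,h_{L+1}.
\]

It remains to include $\theta^\top x$. Cut $\theta$ into the blocks $\{1,\dots,P\}+bP$. At most two units of each type meet a block, so the blocks, translated back, span a space of dimension at most $2K$. (This is the subspace observation of \citealp{du}.) For a fixed neuron $v$ in the frame, $g_v+g_{-v}=1$ almost everywhere. A singular value decomposition therefore expresses $\theta^\top x$ through atoms of width $h_0$ at cost $2\sqrt{2K}\|\theta\|_2$. We add these atoms to $G_0$.

Under average pooling, neither $\mu_{D\tau b}$ nor the $b$th block of $\theta$ varies over interior $b$. Splitting off the boundary indices gives flat and single atoms, and changes the bounds above by a constant factor. For $t\ge1$, the single atoms have cost at most
\[
Ch_t\sum_D\sum_\tau\phi_D(\tau)\|\mu_\tau\|_\infty=Ch_t\sum_\tau\|\mu_\tau\|_\infty\lesssim Jh_t/\sqrt r ,
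\]
where $D$ ranges over $\cD_{\min(t,L)}$. \qed

\subsection{Restricted eigenvalues}

Atoms are unbounded, and an atom chosen after seeing the sample can be large at a few sample points. The following definition allows for both effects.

\begin{definition}
A class of functions is \emph{$\Gamma$-tame} if each member has a decomposition $A=A_0+A_1+A_2$, independent of the sample, such that:
\begin{enumerate}
\item[(i)] $|A_0|\le\Gamma/\sqrt m$, and $\E_\epsilon\sup_A|\frac1n\sum_i\epsilon_iA_0(x^i)|\le\Gamma/\sqrt n$ for all $x^1,\dots,x^n$, where the $\epsilon_i$ are independent random signs;
\item[(ii)] $\|A_1\|+\|A_2\|\le\Gamma/\sqrt n$;
\item[(iii)] outside an event of probability $\lessapprox\eta$, all members satisfy $\sum_i|A_1(x^i)|\le\Gamma\sqrt m$ and $\sum_iA_2(x^i)^2\le\Gamma^2$.
\end{enumerate}
\end{definition}

Tameness is preserved by absolutely convex hulls. Under Minkowski sums, the parameters $\Gamma$ add, and so do the exceptional probabilities. We will add only $O(\Lambda^2)$ classes. The next two lemmas are proved in the appendix.

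\begin{lemma}\label{lem:tame}
Outside an event of probability $\lessapprox\eta$, every member of a $\Gamma$-tame class satisfies $\|A\|\le2\|A\|_X+\Lambda^C\Gamma/\sqrt n$.
\end{lemma}

\begin{lemma}\label{lem:atoms}
The centered atoms $A-\E A$ of width $h$ form a $\Gamma$-tame class with $\Gamma^2\lessapprox m+hR$. For flat atoms one can take $\Gamma^2\lessapprox m(h+1/R)$, and for single atoms $\Gamma^2\lessapprox m$.
\end{lemma}

\subsection{Putting everything together}

\begin{proof}[Proof of Theorem~\ref{thm:re}]
By homogeneity, assume that $G$ has unit filters and $\sB(G)\le1$. Rounding the filters to $\mathcal W$ changes $G(x)$ by at most $\sqrt r\,\eta\|x\|_2$. When all $\|x^i\|_2\le nd$, this changes both norms by at most $\lambda$. So we may assume that the filters lie in $\mathcal W$.

Put $h_*=\Lambda^{C_1}Km/n$, where $C_1$ will be chosen below. By the sample-size assumption, $h_*\le1$, and under weighted pooling also $h_*R\le m$. Let $L\ge0$ be the smallest integer with $h_{L+1}\le h_*$ under weighted pooling, or with $h_{L+1}\le h_*/R$ under average pooling. Then $L\le4\Lambda$.

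Apply Lemma~\ref{lem:structure} and center the atoms. This leaves the constant $\E G$, which is at most $\|G\|$ in absolute value, and the constant function one is $\sqrt m$-tame. Group the atoms by level and kind, and treat the constant as one more group. We bound the product of the cost and the parameter $\Gamma$ of each group. Up to logarithmic factors, with $\Delta=\|G\|+\eta$, these products are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\hline
 & coarse levels & remaining levels\\ \hline
weighted pooling & $\Delta\sqrt{K(m/h_t+R)}$\quad$(t\le L)$ & $h_*\sqrt{Jm}$\\
average pooling, flat & $\Delta\sqrt{Km(1+1/(Rh_t))}$\quad$(t\le L)$ & $h_*\sqrt{Jm}\,R^{-3/2}$\\
average pooling, single & $\Delta\sqrt{Km/h_t}$\quad$(h_t>h_*)$ & $h_*J\sqrt{m/r}$\\ \hline
\end{tabular}
\end{center}
The coarse-level entries, and the product for the constant, are
\[
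O\big(\Delta\sqrt{Km/h_*}\big)=O\big(\Lambda^{-C_1/2}\Delta\sqrt n\big).
\]
The remaining entries are $O(\Lambda^{C_1}\lambda\sqrt n)$. To see this under average pooling, recall that if $s=m$ there are no single atoms and $R=r$, while if $s<m$ we have $R^{-3/2}\le\sqrt{3J/r}$.

Let $\mathcal H$ be the sum, over the groups, of the absolutely convex hull of all centered atoms of that width and kind (or of the function one), divided by the corresponding $\Gamma$. This class does not depend on $G$, and it is $O(\Lambda)$-tame. If $Z$ is the largest of the products above, then $G\in Z\mathcal H$. Lemma~\ref{lem:tame} therefore gives, simultaneously for all $G$,
\[
\|G\|\le2\|G\|_X+\Lambda^{C_2}\big(\Lambda^{-C_1/2}(\|G\|+\eta)+\Lambda^{C_1}\lambda\big),
\]
where $C_2$ does not depend on $C_1$. Take $C_1=2C_2+2$ and rearrange, using $\Lambda\ge2$. The total exceptional probability is $\lessapprox\eta$, which is below $(nd)^{-5}$.
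\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Theorem~\ref{thm:re} to $\widehat F-F$ and use Lemma~\ref{lem:basic}. Outside an event of probability $(nd)^{-4}$, we get $\|\widehat F-F\|\lessapprox\epsilon_n+\lambda\sB(F)$. On every outcome, \eqref{eq:ls} gives
\[
\lambda^2\sB(\widehat F)^2\le\frac1n\sum_i\xi_i^2+\lambda^2\sB(F)^2,
\]
and $\|\widehat F-F\|\le\sqrt r\,(\sB(\widehat F)+\sB(F))$. By Cauchy--Schwarz, the exceptional event contributes at most
\[
C(nd)^{-2}\sqrt r\,\big(\sB(F)+\sigma/\lambda\big)\lesssim\lambda\sB(F)+\sigma/\sqrt n
\]
to the expectation.
\end{proof}

\section{Proofs of lower bounds}

We use the following form of Fano's inequality \citep{dw}. Let $V$ be uniform on a finite product set. Suppose that every Hamming ball $\{V':d_H(V',V_0)<\varrho\}$ contains at most a fraction $e^{-M}$ of the set. Then every estimate $\widehat V$ based on data $Y$ satisfies
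\begin{equation}\label{eq:fano}
\Pr\big[d_H(\widehat V,V)<\varrho\big]\le\frac{I(V;Y)+\log2}{M}.
\end{equation}
Given a function estimate, we take for $\widehat V$ the index of the nearest candidate function. The estimation error is then at least half the distance between the candidates $\widehat V$ and $V$. We also need two lemmas, proved in the appendix.

\begin{lemma}\label{lem:sep}
Let $v_1,\dots,v_M$ be unit vectors with $\|v_i\pm v_j\|_2\ge\delta$ for $i\ne j$, where $0<\delta\le1$. Then
\[
\Big\|\sum_ia_i(v_i^\top x)_+\Big\|^2\gtrsim\frac{\delta^3}{\log^{3/2}(4M)}\sum_ia_i^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:code}
If $m\ge C\log(2k)$, there are $k$ lists, each of $\lceil e^{m/50}\rceil$ unit vectors in $\R^m$, with the following properties. Translates of two different members, and different translates of one member, have inner product at most $\frac12$ in absolute value. Moreover, for $\Psi_w(x)=r^{-1/2}\sum_\ell(w^\top x_{(\ell)})_+$, the average of $\Var\Psi_w$ over all members is at most $2$.
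\end{lemma}

In the product of these lists, a Hamming ball of radius $k/2$ contains at most a fraction $2^ke^{-km/100}\le e^{-km/200}$.

\subsection{Proof of the lower bound for the noise term}

Choose $V=(v_1,\dots,v_k)$ uniformly from the product of the lists. Put $F_V=\alpha\sum_j\Psi_{v_j}$ with $\alpha=c\sigma\sqrt{m/n}$. This network has average pooling and norm $k\alpha\le\sigma\sqrt k$. The $v_j$ are independent and all $\Psi_w$ have the same mean. Hence the mutual information between $V$ and the data is at most
\[
\frac n{2\sigma^2}\E_V\|F_V-\E_VF_V\|^2\le\frac{nk\alpha^2}{\sigma^2}=c^2km .
\]
Lemma~\ref{lem:sep} gives $\|F_V-F_{V'}\|^2\gtrsim\Lambda^{-3/2}\alpha^2d_H(V,V')$. For small $c$, inequality \eqref{eq:fano} yields $\mathfrak M\gtrsim\Lambda^{-3/4}\sigma\sqrt{km/n}$ for both types of pooling.

For weighted pooling with $r\ge m$, fix one filter from each list. Take independent uniform signs $a_{j\ell}=\pm c\sigma/\sqrt n$. The norm is again at most $\sigma\sqrt k$, and the mutual information is at most $c^2kr$. Hamming balls of radius $kr/4$ contain at most a fraction $e^{-kr/8}$. The same argument gives $\mathfrak M\gtrsim\Lambda^{-3/4}\sigma\sqrt{kr/n}$. This proves \eqref{eq:lb2}.

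\subsection{A noiseless lower bound for one patch}

An exact real label can reveal any number of bits, so a packing alone gives no bound. We therefore use some of the neurons to generate noise that masks the others. Write $\sd(f)=(\Var f)^{1/2}$.

\begin{proposition}\label{prop:patch}
Let $k\ge2$, $m\ge C\log(2k)$ and $N\ge km$. Consider the functions $f(y)=\sum_{j\le k}(w_j^\top y)_+$ on $\R^m$ with $\sum_j\|w_j\|_2\le B$. Any estimator $\hat f$ based on $N$ independent standard Gaussian inputs and their exact labels satisfies
\[
\sup_f\E\sd(\hat f-f)\gtrsim\frac{Bk(m/N)^{3/2}}{\log^3(km)}.
\]
\end{proposition}

\begin{proof}
Put $\Lambda_0=\log(km)$ and $q=\lceil10\Lambda_0\rceil$. Let $z$ consist of the last $m'=\lceil m/2\rceil$ coordinates of $y$. For $C$ large, $z$ is independent of $y_1,\dots,y_{q+1}$. We will choose $H\le km/N$, and we put $h=H/(4\sqrt{\Lambda_0})$. For a unit vector $v\in\R^{m'}$, define
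\[
f_v(y)=(y_1+hv^\top z)_++(y_1-hv^\top z)_+=2(y_1)_++\big(h|v^\top z|-|y_1|\big)_+ .
\]
The mean of $f_v$ does not depend on $v$. Let $S=\{i:|y^i_1|\le H\}$. With probability at least $0.99$ we have $|S|\le100NH$. The probability that $f_v(y^i)\ne2(y_1^i)_+$ for some $i\notin S$ is at most
\begin{equation}\label{eq:leak}
N\Pr\big[H<|y_1|<h|v^\top z|\big]\le Nh\,e^{-H^2/(2h^2)}\le(km)^{-7}.
\end{equation}

\emph{Case 1: $k<4q$.} Take $H=m/(1000N)$ and $f=Bf_v/3$, with $v$ uniform on the sphere. Given the inputs, choose a subspace of dimension $\lfloor m'/2\rfloor$ that contains $\{z^i:i\in S\}$ whenever $|S|\le m/10$. Let $v'$ be the reflection of $v$ in this subspace. Then $v'$ is also uniform and independent of the inputs.

With probability at least $0.9$, the vectors $v$ and $v'$ produce the same labels and satisfy $|v^\top v'|\le\frac12$. In that event $\sd(f_v-f_{v'})\gtrsim h^{3/2}$ by Lemma~\ref{lem:sep}. The triangle inequality shows that the average risk is at least $cBh^{3/2}$. This suffices, since $k\lesssim\Lambda_0$.

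\emph{Case 2: $k\ge4q$.} By scaling, take $B=2k$. Put $H=c_1km/(N\Lambda_0)$ for a small constant $c_1$. The constant $C$ of the proposition is chosen after $c_1$.

\emph{The signal.} Let $k_0=\lfloor k/4\rfloor$. Draw $V=(v_1,\dots,v_{k_0})$ uniformly from $k_0$ lists given by Lemma~\ref{lem:code} in dimension $m'$, and put $f_V=\sum_jf_{v_j}$. By Lemma~\ref{lem:sep}, if $d_H(V,V')\ge k_0/2$, then
\begin{equation}\label{eq:gap}
\sd(f_V-f_{V'})\gtrsim\sqrt k\,h^{3/2}\Lambda_0^{-3/4}\asymp\sqrt k\,(H/\Lambda_0)^{3/2}.
\end{equation}

\emph{The mask.} Let $n_0=\lfloor k/(4q)\rfloor$. For $2\le l\le q+1$ and $0\le t\le n_0$, put $w_{lt}=e_1+(2t/n_0-1)He_l$. Each consecutive pair $(w,w')=(w_{lt},w_{l,t-1})$ defines a \emph{sector} $W=\{g_w\ne g_{w'}\}$ of probability at most $H/n_0$. For each sector draw independently $u_W\sim\mathcal N(0,\varsigma^2I_{m'})$, where $\varsigma=1/(Nkm)$. The target function is
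\[
f=f_V+\sum_W\big[(w^\top y+u_W^\top z)_++(w'^\top y-u_W^\top z)_+\big].
\]
It has at most $k$ neurons. Let $f_0$ denote the sum over $W$ when all $u_W=0$; this function is known. With probability at least $0.99$, all $\|u_W\|_2\le2\varsigma\sqrt m\le H$, and then $f$ has norm at most $2k$.

The perturbation $u_W$ changes its bracket by at most $|u_W^\top z|$. The change vanishes unless $y\in W$ or one of the two neurons changes its activation. Given $z$, this has probability at most $H+2|u_W^\top z|$. On the event just described, it follows that
\begin{equation}\label{eq:mask}
\|f-f_V-f_0\|\lesssim k\varsigma\sqrt{mH}\le\sqrt H/N .
\end{equation}
The right side of \eqref{eq:gap} exceeds this by the factor $c_1k^{3/2}m\Lambda_0^{-5/2}$, which is as large as we wish for $C$ large.

\emph{The labels.} The probability that some $u_W$ changes an activation at some sample point is at most $Nk\varsigma\sqrt m=m^{-1/2}$. Together with \eqref{eq:leak}, this shows that with probability at least $0.98$ the labels equal the known values $f_0(y^i)+2k_0(y_1^i)_+$ plus
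\[
\widetilde Y_i=\mathbf 1\{i\in S\}\sum_j\big(h|v_j^\top z^i|-|y_1^i|\big)_++\chi_i,
\qquad
\chi_i=\sum_W(g_w-g_{w'})(y^i)\,u_W^\top z^i .
\]
Given the inputs, $\chi$ is a centered Gaussian vector independent of $V$.

With probability at least $0.95$, the inputs have the following three properties.
\begin{enumerate}
\item[(a)] $|S|\le100NH$, and $\|z^i\|_2\le m$ for all $i\in S$.
\item[(b)] Every $y^i$ with $i\in S$ lies in a sector. Indeed, this holds as soon as $|y^i_l|>1$ for some $2\le l\le q+1$, so it fails with probability at most $NH(0.7)^q$.
\item[(c)] In each nonempty sector, the Gram matrix of the vectors $z^i$ dominates the identity. Indeed, the expected number of points in a sector is at most $NH/n_0\le m/100$, so the number exceeds $m/8$ with probability at most $e^{-cm}$. The $z^i$ are independent of sector membership. A standard Gaussian matrix with at most $m/8$ rows and at least $m/2$ columns has least singular value at least one, except with probability $e^{-cm}$ \citep[Corollary 5.35]{ver}. There are at most $k$ sectors.
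\end{enumerate}

Fix such inputs. By (b) and (c), the covariance of $\chi$ dominates $\varsigma^2$ times the coordinate projection onto $S$. Thus $\widetilde Y$ can be generated by adding $\mathcal N(0,\varsigma^2)$ noise to the signal on $S$, and then adding further independent noise. By (a), each signal coordinate is at most $khm\le(km)^3\varsigma$. Data processing and the capacity of the Gaussian channel give
\[
I(V;\widetilde Y)\le\tfrac12|S|\log\big(1+(km)^6\big)\le400c_1km .
\]

Run the estimator on the labels formed from $\widetilde Y$, subtract $f_0$, and decode to the nearest $f_{\widehat V}$ in the seminorm $\sd$. For $c_1$ small, \eqref{eq:fano} gives $d_H(\widehat V,V)\ge k_0/2$ with conditional probability at least $0.9$. Combine this with \eqref{eq:gap}, \eqref{eq:mask} and the preceding probability bounds. With probability at least $\frac12$, the function $f$ is admissible and the estimate from its true labels satisfies
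\[
\sd(\hat f-f)\gtrsim\sqrt k\,(H/\Lambda_0)^{3/2}\asymp Bk(m/N)^{3/2}\Lambda_0^{-3}.\qedhere
\]
\end{proof}

\subsection{Proof of the lower bound for the norm term}

An estimator can add noise to its own data, so it suffices to treat $\sigma=0$. In each case we embed the problem of Proposition~\ref{prop:patch}.

\emph{Weighted pooling.} Take $F(x)=f(x_{(0)})$ and $N=n$. Given an estimate $\widetilde F$, the function $\hat f=\E[\widetilde F\mid x_{(0)}]$ satisfies $\sd(\hat f-f)\le\|\widetilde F-F\|$.

\emph{Average pooling with $s=m$.} Take $F=r^{-1/2}\sum_\ell f(x_{(\ell)})$, which has norm at most $B$. Its $n$ observations can be formed from $N=nr$ observations of $f$. Put $\hat f_\ell=\sqrt r\,\E[\widetilde F\mid x_{(\ell)}]$, and let $\hat f$ be the average of these functions on $\R^m$. Since the patches are independent,
\[
\|\widetilde F-F\|^2\ge\frac1r\sum_\ell\Var(\hat f_\ell-f)\ge\Var(\hat f-f).
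\]

\emph{Average pooling with $s<m$.} Let $f$ have $\lfloor k/2\rfloor$ neurons in dimension $m-s\ge m/2$, and norm at most $B/(2\sqrt r)$. For each of its neurons $w$, use the filters $(w,0_s)$ and $(0_s,w)$ with output weights $1$ and $-1$. The resulting network has norm at most $B$, and the sum over patches telescopes:
\[
F(x)=f(x_1,\dots,x_{m-s})-f(x_{rs+1},\dots,x_d).
\]
The two arguments are independent because $d\ge2m$. Take $N=2n$, and let $\hat f$ be the conditional expectation of $\widetilde F$ given the first argument. Again $\sd(\hat f-f)\le\|\widetilde F-F\|$.

In the three cases, Proposition~\ref{prop:patch} gives \eqref{eq:lb1} with $\kappa=1$, $r^{-3/2}$ and $r^{-1/2}$, respectively. This completes the proof of Theorem~\ref{thm:lower}.

\section{Concluding remarks and discussion}

For ReLU networks with multiple filters, the parameter count gives the cost of label noise. The size of the weights has a separate and unavoidable cost, which decays as $n^{-3/2}$. We close with the limits of this result.

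\paragraph{Biases and depth:} The exponent $3/2$ depends on the architecture. A biased neuron $(x_1-t)_+$ that is active with probability $1/(2n)$ vanishes on the whole sample with probability at least $\frac12$, yet has norm of order $(n\log n)^{-1/2}$. With two hidden layers and fixed $q$, the function $(hx_{q+1}-\sum_{i\le q}|x_i|)_+$ has support of probability $\asymp h^q$ and squared norm $\asymp h^{q+2}$. It therefore forces error of order $n^{-1/2-1/q}$. We do not determine the sharp rates for deep or recurrent ReLU networks.

\paragraph{Small strides and other inputs:} When $m/s$ is large, our bounds on the norm term differ by $(m/s)^2$. Lemma~\ref{lem:kernel} uses Gaussian inputs, and we do not know which other distributions give the same exponent.

\paragraph{Computation:} Problem \eqref{eq:ls} is nonconvex, and we make no claim that it can be solved efficiently. Theorem~\ref{thm:re} is uniform over networks, so it applies to the output of any training method that returns $k$ filters.

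\appendix
\section{Proofs of technical lemmas}

\subsection{Proof of Lemma~\ref{lem:kernel}}

Let $M_i=\|\int v^{\otimes i}d\mu\|_F^2$, which vanishes for odd $i$. For even $i\ge2$, two integrations by parts show that the squared coefficient of $|y|$ on the $i$th normalized Hermite polynomial is
\[
\frac2\pi\,\frac{((i-3)!!)^2}{i!}\asymp i^{-5/2}.
\]
Since $f_\mu=\frac12\int|v^\top x|\,d\mu$, it follows that $\|f_\mu\|^2\asymp M_0+\sum_{i\ge2}i^{-5/2}M_i$. On the other hand,
\[
\mathcal G_\mu(\zeta)=e^{-\zeta^2}\sum_i\frac{\zeta^{2i}}{i!}M_i .
\]
The term $i=0$ is at most $M_0$. For $i\ge2$,
\[
\int_1^2e^{-\gamma^2\zeta^2}\frac{(\gamma\zeta)^{2i}}{i!}\,d\gamma
\le16\int_0^\infty\gamma^{-4}e^{-\gamma^2\zeta^2}\frac{(\gamma\zeta)^{2i}}{i!}\,d\gamma
=8\zeta^3\,\frac{\Gamma(i-3/2)}{i!}\lesssim\zeta^3i^{-5/2}.
\]
Multiplying by $M_i$ and summing proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:tame}}

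We use Theorem 1 of \citet{sst}, for the squared loss and zero labels. Suppose that a class is bounded by $b$, and that its Rademacher complexity is at most $\mathcal R$ on every sample of size $n$. That theorem implies that, with probability $1-\eta$, all members satisfy
\[
\|f\|^2\le2\|f\|_X^2+C\big(\mathcal R^2\log^3n+b^2\log(1/\eta)/n\big).
\]
By (i), we obtain $\|A_0\|^2\le2\|A_0\|_X^2+\Lambda^C\Gamma^2/n$. Since $A_0^2\le(A_0+A_1)^2+2|A_0||A_1|$, properties (i) and (iii) give
\[
\|A_0\|_X^2\le\big(\|A\|_X+\Gamma/\sqrt n\big)^2+2\Gamma^2/n .
\]
Finally, $\|A\|\le\|A_0\|+\Gamma/\sqrt n$ by (ii). \qed

\subsection{Proof of Lemma~\ref{lem:atoms}}

\emph{Finite classes.} Let $\mathcal A$ be a finite class. We first show:
\begin{enumerate}
\item[(F1)] If $\log|\mathcal A|\lesssim m\Lambda$ and all members have $\E e^{|A|/\varrho}\le2$, then $\mathcal A$ is tame with $\Gamma^2\lessapprox m\varrho^2$.
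\item[(F2)] If $\log|\mathcal A|\lesssim N\Lambda$ with $N\ge m$, and all members have $\E e^{A^2/\varrho^2}\le2$, then $\mathcal A$ is tame with $\Gamma^2\lessapprox N\varrho^2$.
\end{enumerate}
Let $a=1$ in (F1) and $a=2$ in (F2). Let $A_0$ be $A$ clipped at $\pm\varrho\log^{1/a}(2n)$, put $A_a=A-A_0$, and set the third part to zero. The Rademacher bound for finite classes gives (i). Where clipping occurs, $|A_a/\varrho|^a\le|A/\varrho|^a-\log(2n)$. Therefore
\[
\E\exp(|A_a/\varrho|^a)\le1+1/n .
\]
This gives $\|A_a\|^2\le2\varrho^2/n$, and hence (ii). By Markov's inequality and a union bound, with probability $1-\eta$ all members have $\sum_i|A_a(x^i)|^a\le\varrho^a\log(e|\mathcal A|/\eta)$. This gives (iii).

\emph{Discretization.} Centered atoms are bilinear in $(u,\beta)$. The unit ball of $\R^P$ lies in twice the convex hull of a $\frac12$-net of the sphere. So we may restrict $\psi$ to a family of log-cardinality $O(m\Lambda)$.

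Let $\mathcal B_N$ be the set of vectors with $N$ entries equal to $\pm N^{-1/2}$ and all others zero. If $\|\beta\|_2\le1$, its entries of rank $N,\dots,2N-1$ in absolute value form a vector in the convex hull of $\mathcal B_N$. It therefore suffices to treat $\beta\in\mathcal B_N$ for each of $O(\Lambda)$ dyadic values $N\le R+1$.

\emph{Tails.} The function $\psi$ vanishes outside $W=\{g_v\ne g_{v'}\}$, and $\Pr[W]\le h$. On $W$ we have $|v^\top x|\le|(v-v')^\top x|$. So for either choice of $u$, there is a vector $e$ with $\|e\|_2\le1$ and $|\psi|\le\mathbf 1_W|e^\top x|$. The event $W$ depends only on the direction of the projection of $x$ onto a three-dimensional space containing $v,v',e$. The squared length of this projection is an independent $\chi^2_3$ variable. Consequently
\begin{equation}\label{eq:psi}
\E\big[\mathbf 1_We^{\psi^2/4}\big]\le3h .
\end{equation}
The variables $\psi(T^{-b}x)$ are independent. For a centered atom $A$ with $\beta\in\mathcal B_N$, Bernstein's inequality gives
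\begin{equation}\label{eq:bern}
\Pr[|A|>y]\le2\exp\Big(-\frac{cy^2}{h+y/\sqrt N}\Big).
\end{equation}
In particular, the moment condition of (F1) holds with $\varrho^2\lesssim h+1/N$.

For flat atoms, $N\ge R/5$ and $\beta$ is determined by the frame up to a scalar. So (F1) gives $\Gamma^2\lessapprox m(h+1/R)$. For $N\le m$, we have $\log|\mathcal B_N|\lesssim m\Lambda$, and (F1) gives $\Gamma^2\lessapprox m$. This includes the single atoms.

\emph{The case $N>m$.} Define
\[
Q=\sum_{b\text{ active}}\big[\mathbf 1_W(1+\psi^2)\big](T^{-b}x),\qquad Q_0=C(hR+\Lambda).
\]
Note that $Q$ does not depend on $\beta$. By \eqref{eq:psi}, $\E e^{Q/4}\le e^{8hR}$. For $C$ large this gives
\[
\E\exp\big(Q\mathbf 1\{Q>Q_0\}/8\big)\le1+1/n .
\]
Hence $\E[Q\mathbf 1\{Q>Q_0\}]\le8/n$. A union bound over $\psi$ alone shows that, with probability $1-\eta$, the sum of $Q\mathbf 1\{Q>Q_0\}$ over the sample is $O(m\Lambda)$ for every $\psi$.

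Since $|\E\psi|\lesssim h$, Cauchy--Schwarz gives $A^2\lesssim Q+h^2N\lesssim Q$ on $\{Q>Q_0\}$. We may therefore place $A\mathbf 1\{Q>Q_0\}$ in the part $A_2$, with $\Gamma^2\lesssim m\Lambda$.

On $\{Q\le Q_0\}$ we have $|A|\le Q/\sqrt N+Ch\sqrt N\lesssim Q_0/\sqrt N$. For $y$ in this range, the denominator in \eqref{eq:bern} is $O(Q_0/N)$. So $A\mathbf 1\{Q\le Q_0\}$ satisfies (F2) with $\varrho^2\lesssim Q_0/N$, which gives $\Gamma^2\lessapprox Q_0$. Adding the two parts yields $\Gamma^2\lessapprox m+hR$. \qed

\subsection{Proof of Lemma~\ref{lem:sep}}

Let $\mu=\frac12\sum_ia_i(\delta_{v_i}+\delta_{-v_i})$. Then $f_\mu$ is the even part of the given function, so its norm is no larger. Put $\zeta=\sqrt{2\log(4M)}/\delta$. For $\gamma\ge1$, the kernel matrix defining $\mathcal G_\mu(\gamma\zeta)$ has order $2M$, unit diagonal, and off-diagonal entries at most $1/(4M)$. Hence $\mathcal G_\mu(\gamma\zeta)\ge\frac14\sum_ia_i^2$. Now apply Lemma~\ref{lem:kernel}. \qed

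\subsection{Proof of Lemma~\ref{lem:code}}

Draw all vectors independently and uniformly from $\{\pm m^{-1/2}\}^m$. Each inner product in the statement is $1/m$ times a sum of at most $m$ independent signs. For two translates of one vector, independence holds because the products $w_iw_{i+l}$ correspond to the edges of a forest. By Hoeffding's inequality, the first property fails with probability at most $4mk^2\lceil e^{m/50}\rceil^2e^{-m/8}<\frac12$.

Two ReLU neurons with unit weights and inner product $\varrho$ have covariance at most $(\varrho+\varrho^2)/4$, by the Hermite expansion. For different translates of one vector, $\E\varrho=0$ and $\E\varrho^2\le1/m$. Each patch overlaps fewer than $2m$ others, so $\E_w\Var\Psi_w\le1$. By Markov's inequality, the second property holds with probability at least $\frac12$. \qed

\end{document}
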